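# Language Generation with General Feedback: Only Alarms Matter

Claude

*Autonomous unpublished manuscript*

## Abstract

Hanneke, Karbasi, Mehrotra, and Velegkas (2026) proved that a generator that is told of each mistake can generate in the limit exactly from the collections with a countable inner-cover. Feedback to language models often takes other forms, such as rankings, scores, corrections, or checks that cover only some outputs. We characterize generation in the limit for arbitrary collections and a general class of feedback mechanisms, which we call *judges*. The characterization depends on a judge only through its *alarms*: the submissions to which it cannot respond as it would if they were valid. Its two extreme cases are the inner-cover theorem and the finite-witness characterization of generation without feedback.

It follows that a judge that sees only which submitted strings are valid either adds no generable collection or is as powerful as a perfect verifier. Preferences among the generator's own outputs add nothing. Neither do the exact scores of a fixed reward model that places every valid string above every invalid one. We also classify these validity-based judges when they can be queried freely, and we prove a dichotomy for exact breadth that covers noisy judges and randomized generators.

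## 1. Introduction

What can a language model learn from being evaluated that it could not have learned from reading? Language generation in the limit (Kleinberg & Mullainathan, 2024) makes this question precise. An adversary enumerates an unknown language $K$ from a known collection $\mathcal L$, and the generator must eventually produce only unseen strings of $K$. This is possible for every countable collection. Examples alone do not suffice for many uncountable collections, or for many countable ones if the generator must cover all of $K$.

Hanneke et al. (2026) determined what one kind of evaluation adds. If the generator learns whether each output was correct, then $\mathcal L$ is generable exactly when it has a *countable inner-cover*: countably many infinite sets such that each language in $\mathcal L$ contains one of them. In their Remark 3.5, they propose this bit as a stylized model of preference labels, reward models, and automated validators.

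These mechanisms differ, however. A validator can reject a string. An annotator who compares two strings names a winner even if both are valid or both are invalid. A correction says more than one bit, and a validator for code says nothing about prose. We determine which of these differences affect generation in the limit.

### 1.1. Our Results and Their Implications

In each round the generator submits a finite *batch* of strings to a *judge*, and the adversary chooses among the replies that the judge permits. As with mistake feedback, the generator answers for what it submits, so its batches must eventually be valid.

**Alarms.** A reply is *benign* if the judge could have given it had the batch been valid. A batch is an *alarm* for $K$ if no benign reply is permitted when the target is $K$.

**Informal Theorem 1.1** (Characterization for every judge; see Theorem 3.1 and Corollary 3.2). *A collection is generable with a given judge if and only if each of its languages $K$ can be assigned a finite set $T_K\subseteq K$ and a finite set $E_K$ of batches so that every nonempty subfamily with finite intersection has one of the following:*

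1. *two members $K,L$ with $T_K\not\subseteq L$;*
2. *a batch that is an alarm for some but not all members and that, for each member $K$, is valid for $K$ or belongs to $E_K$.*

Thus the content of a reply is irrelevant beyond one bit, namely whether it is benign.

**Informal Theorem 1.2** (All or nothing; see Theorem 3.3). *If the permitted replies depend only on which entries of the batch are valid, then the judge makes generable either exactly the collections that are generable without feedback, or exactly those with a countable inner-cover.*

**Preferences and rewards.** Every ranking is a possible ranking of valid strings, so rankings raise no alarms and add nothing. The same conclusion holds for the exact scores of a fixed, error-free reward model whose acceptance threshold is unknown (Theorem 3.5). In contrast, an annotator who reports a tie exactly when two strings have equal validity is as good as a verifier.

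**Queries.** Hanneke et al. found that mistakes and queries are equally powerful for set-based generation. This does not extend to other judges (Theorem 3.4). Ranking queries lie strictly between no feedback and a verifier. Some judges add nothing under mistake feedback and match a verifier under queries.

**Breadth.** They also asked whether feedback permits generation with breadth. For exact breadth on countable collections, a judge as in Informal Theorem 1.2 either makes it always achievable or leaves Angluin's condition necessary. This remains true with noise and randomization (Theorem 3.6).

### 1.2. Technical Overview

**Simulating a judge from examples.** Given a successful generator and a finite sample $S$, we build an imaginary run in which $S$ plays the role of the target. We repeatedly steer this run toward the first apparent mistake. For large $S$, the run passes through a fixed finite sequence of real mistakes, after which no permitted continuation contains a real mistake. This search is due to Li et al. (2026a) in the setting without feedback. It descends from the locking arguments of Blum & Blum (1975) and Fulk (1990).

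The new difficulty is that the simulator must invent the judge's replies. It keeps taking unseen valid strings for invalid ones, and a single forbidden reply voids every guarantee about the generator. We choose replies that are permitted both if the suspicion is right and if the batch is valid. The first property makes the finitely many early replies correct for large $S$. The second makes all later replies correct. The only information about the target that the simulator needs beyond $S$ is which batches on its run are alarms.

**From simulations to a characterization.** We run the simulation for many targets on the same sample. If the runs never diverge, they produce an output that suits all the targets. Otherwise, the first divergence gives the batch in Informal Theorem 1.1. Conversely, such batches form a decision tree, which a generator can follow by assuming that each untested batch raises no alarm.

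### 1.3. Related Work

**Generation with feedback.** Charikar & Pabbaraju (2025) introduced membership queries for generation, and Bai et al. (2026) showed that they enlarge the class of generable collections. The closest work is Hanneke et al. (2026). Subsequently, Mansouri et al. (2026) characterized stable and certifiable generation with queries, and Butoi & Cotterell (2026) studied sample complexity under a query budget. These works concern membership answers. For identification, Jain & Kinber (2008) studied negative counterexamples. The contrastive pairs of Li et al. (2026b) have opposite labels and are supplied as data, whereas our generator chooses what is compared.

**Generation without feedback.** Li et al. (2026a) characterized generation without feedback by finite witnesses. Their condition is Informal Theorem 1.1 without its second alternative. Kalavasis et al. (2024) showed that exact breadth for countable collections is governed by the condition of Angluin (1980). Our diagonal arguments for queries follow the style of the union counterexamples of Hanneke et al. (2025) and Bai et al. (2026). The proofs below do not use any of these results as black boxes.

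## 2. Model and Preliminaries

**Notation.** We identify the set of strings with $\mathcal X=\{1,2,\dots\}$ and write $[d]=\{1,\dots,d\}$. A *language* is an infinite subset of $\mathcal X$. An *enumeration* of $K$ is a sequence $x_1,x_2,\dots$ with range $K$, and $S_n=\{x_1,\dots,x_n\}$. A statement holds *for all large $S\subseteq K$* if there is a finite $T\subseteq K$ such that it holds for every finite $S$ with $T\subseteq S\subseteq K$.

A *batch* is a finite tuple of strings. It may be empty, repeat entries, or include past examples. We write $B\subseteq A$ if all entries of $B$ lie in $A$.

### 2.1. Goals of Generation

**Definition 1** (Goal). A *goal* specifies a set of outputs and declares each output *right* or *wrong* for each pair $(K,S)$ of a language and a finite set. We require that if $o$ is wrong for $(K,S)$, then for some $d$ it is wrong for $(L,S)$ for every language $L$ with $L\cap[d]=K\cap[d]$.

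Three standard goals meet this requirement.

- *Element-based generation:* $o$ is a string, and is right if $o\in K\setminus S$.
- *Set-based generation:* $o$ is an infinite set, and is right if $o\subseteq K\setminus S$.
- *Exact breadth:* $o$ is an infinite set, and is right if $o=K\setminus S$.

### 2.2. Language Generation with a Judge

**Definition 2** (Judge). Let $\Sigma$ be a countable set of replies. A *judge* assigns a nonempty set $J(A,B)\subseteq\Sigma$ of permitted replies to each nonempty $A\subseteq\mathcal X$ and each batch $B$. The *benign* replies are $J^+(B)=J(\mathcal X,B)$, and the *alarms* for $A$ are
$$\mathrm{Al}(A)=\{B: J(A,B)\cap J^+(B)=\emptyset\}.$$
We require two properties.

- **(J1)** If $B\subseteq A$, then $J(A,B)=J^+(B)$.
- **(J2)** Fix a language $K$, a batch $B$, and a reply $s$. For all large $S\subseteq K$, we have $s\in J(S,B)\iff s\in J(K,B)$, and $B\in\mathrm{Al}(S)\iff B\in\mathrm{Al}(K)$.

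By (J1), the judge need not volunteer anything about the target in response to a valid batch. In particular, a valid batch is never an alarm. By (J2), each individual verdict could be reached from enough examples of the target.

**Example 2.1.** The following are judges.

- The *silent judge* has a single reply. It represents the absence of feedback.
- The *verifier* reports which entries are valid. A *partial verifier* does so only for entries in a fixed set $D$.
- The *ranking judge* permits any ordering of the entries that puts the valid ones first.
- The *process judge* marks each invalid entry and reports its longest prefix that extends to a valid string.
- The *correcting judge* replaces each invalid entry by the nearest valid string in edit distance, breaking ties in a fixed order.

For the last two, (J2) holds because one valid string per entry determines the reply.

**Definition 3** (Mistake and query models). In round $n$, the generator receives $x_n$, produces an output $o_n$ and a batch $B_n$, and then receives some $s_n\in J(K,B_n)$. In the *mistake model*, round $n$ is a mistake if $o_n$ is wrong for $(K,S_n)$ or $B_n\not\subseteq K$. In the *query model*, only wrong outputs are mistakes. A generator *achieves* the goal on $\mathcal L$ if it makes finitely many mistakes for every $K\in\mathcal L$, every enumeration of $K$, and all permitted replies.

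The mistake feedback of Hanneke et al. corresponds to the verifier with $B_n=(o_n)$. We allow more general batches, which strengthens our negative results. Unless stated otherwise, we work in the mistake model. Generators have no computational restrictions and are deterministic except in Theorem 3.6.

## 3. Our Results

**Outline of this section.** Section 3.1 introduces the combinatorial condition, and Section 3.2 gives the characterization and the dichotomy. Section 3.3 treats queries. Section 3.4 covers reward models and breadth. Proofs are in Appendix A.

### 3.1. Witness Systems

**Definition 4** (Witness system). Fix a judge and a goal. Assign to each $K\in\mathcal L$ a finite set $T_K\subseteq K$ and a finite set $E_K$ of batches.

- $K$ is *active* at a finite set $S$ if $T_K\subseteq S\subseteq K$.
- A batch $B$ is *affordable* for $K$ if $B\subseteq K$ or $B\in E_K$.
- A batch *splits* $\mathcal F\subseteq\mathcal L$ if it is affordable for every member of $\mathcal F$ and is an alarm for some, but not all, members.

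The assignment is a *witness system* if, for every finite $S$ and every nonempty family $\mathcal F$ of languages active at $S$, either some batch splits $\mathcal F$ or a single output is right for $(K,S)$ for all $K\in\mathcal F$.

The set $T_K$ contains the examples that the generator waits for. The set $E_K$ contains the invalid submissions that it is prepared to make.

### 3.2. Characterization for Every Judge

**Theorem 3.1** (Main characterization). *For every judge, goal, and collection $\mathcal L$, the goal is achievable on $\mathcal L$ if and only if $\mathcal L$ has a witness system. In that case it is achieved by a generator that retains from each reply only whether the reply was benign.*

Hence judges with the same alarms are equally powerful. For example, the process and correcting judges are equivalent to the verifier for every goal, and the ranking judge is equivalent to the silent one.

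**Corollary 3.2** (Generation). *For every judge, the following are equivalent.*

1. *Element-based generation is achievable on $\mathcal L$.*
2. *Set-based generation is achievable on $\mathcal L$.*
3. *For some assignment $(T_K,E_K)$, every nonempty $\mathcal F\subseteq\mathcal L$ with finite intersection is split by a batch or contains $K,L$ with $T_K\not\subseteq L$.*

*They imply that $\mathcal L$ has a countable inner-cover.*

When these conditions hold, we call $\mathcal L$ *generable* with the judge.

**Definition 5** (Pattern judge). The *pattern* of $B=(y_1,\dots,y_k)$ under $A$ is $(\mathbb 1\{y_i\in A\})_{i\le k}$. A *pattern judge* assigns a nonempty set $\Phi(v)\subseteq\Sigma$ to each pattern $v$ and permits these replies on every batch with that pattern. Write $\mathbf 1$ for the all-ones pattern of the relevant length. We say that $\Phi$

- *detects* if $\Phi(v)\cap\Phi(\mathbf 1)=\emptyset$ for some $v$;
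- *separates* if $\Phi(v)\cap\Phi(w)=\emptyset$ for some $v\le w$ of equal length, compared coordinatewise;
- is *mute* if, for each $k$, some reply is permitted on all patterns of length $k$.

Pattern judges satisfy (J1) and (J2). A judge that handles only certain batch sizes is modeled by a constant reply on the others.

**Theorem 3.3** (All or nothing). *Let $\Phi$ be a pattern judge.*

1. *If $\Phi$ does not detect, then a goal is achievable on $\mathcal L$ with $\Phi$ if and only if it is achievable without feedback.*
2. *If $\Phi$ detects, then $\mathcal L$ is generable if and only if it has a countable inner-cover, and exact breadth is achievable if and only if $\mathcal L$ is countable.*

### 3.3. Results for Query Feedback

Let $\mathsf{Gen}$ be the class of collections generable without feedback, and let $\mathsf{Cov}$ be the class with a countable inner-cover. Let $\mathsf Q(\Phi)$ be the class on which set-based generation is achievable with $\Phi$ in the query model.

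**Theorem 3.4** (Three regimes for queries). *Let $\Phi$ be a pattern judge.*

1. *If $\Phi$ is mute, then $\mathsf Q(\Phi)=\mathsf{Gen}$.*
2. *If $\Phi$ separates, then $\mathsf Q(\Phi)=\mathsf{Cov}$.*
3. *Otherwise, $\mathsf{Gen}\subsetneq\mathsf Q(\Phi)\subsetneq\mathsf{Cov}$.*

| Judge | Mistake model | Query model |
|---|---|---|
| Compare two strings, with a tie exactly when their validity is equal | $\mathsf{Cov}$ | $\mathsf{Cov}$ |
| Among three strings, name two of equal validity | $\mathsf{Gen}$ | $\mathsf{Cov}$ |
| Rank the batch | $\mathsf{Gen}$ | strictly between |

The second judge separates $100$ from $110$, although each of its replies is benign. The ranking judge is not mute, because it distinguishes $10$ from $01$. It does not separate: given $v\le w$, list the ones of $v$, then the remaining ones of $w$, then the rest.

### 3.4. Implications of the Characterization and Its Tools

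#### 3.4.1. Reward Models

A *reward model* for $K$ is an injective function $r:\mathcal X\to\mathbb R$ with $r(x)>r(y)$ whenever $x\in K$ and $y\notin K$. Under *reward feedback*, the adversary fixes such an $r$, and each reply lists the scores of the batch. These replies are consistent across rounds, so they constrain the adversary more than the ranking judge does.

**Theorem 3.5** (Reward feedback adds nothing). *In the mistake model, a goal is achievable on $\mathcal L$ with reward feedback if and only if it is achievable without feedback.*

The theorem concerns learning from the scores of one's own outputs. Selection at inference time behaves differently. Suppose a generator may score a batch before answering and discard the losers at no cost. Given an inner-cover $C_1,C_2,\dots$, it can return the best of one unseen string from each of $C_1,\dots,C_n$, and this string is eventually valid.

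#### 3.4.2. Breadth with Noisy Judges

In a *noisy pattern judge*, each $\Phi(v)$ is a nonempty compact convex set of distributions on a finite alphabet that depends only on the length of $v$. In each round the adversary picks a permitted distribution, and the reply is drawn from it. Detection and separation are defined by the same formulas as before. The generator may depend measurably on a private random seed and must succeed almost surely against every adversary.

*Angluin's condition* requires each $K\in\mathcal L$ to have a *tell-tale*: a finite $T\subseteq K$ such that no $L\in\mathcal L$ satisfies $T\subseteq L\subsetneq K$.

**Theorem 3.6** (Dichotomy for breadth). *Let $\mathcal L$ be countable and let $\Phi$ be a noisy pattern judge. If $\Phi$ detects, then exact breadth is achievable in the mistake model. Otherwise it is achievable if and only if $\mathcal L$ satisfies Angluin's condition. When $\mathcal X\notin\mathcal L$, the same holds in the query model with "separates" in place of "detects."*

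For example, suppose a Bradley–Terry annotator prefers the first of two strings with log-odds $\beta(v_1-v_2)+b$. Here $\beta\ge0$ is the weight on validity, and the adversary picks a bias $b\in[-\gamma,\gamma]$ in each round. The annotator detects, and separates, exactly when $\beta>2\gamma$. Above this threshold every countable collection can be generated with exact breadth. At or below it, Angluin's condition remains necessary in the mistake model.

#### 3.4.3. The Role of the Assumptions

Partition $\mathcal X$ into infinite sets $C_0,C_1,\dots$, and let $\mathcal L_{\mathrm{col}}$ consist of the languages that contain some $C_i$. Section A.5 shows that $\mathcal L_{\mathrm{col}}\in\mathsf{Cov}\setminus\mathsf{Gen}$.

**General judges have many levels of power.** If $D'\setminus D$ is infinite, place a copy of $\mathcal L_{\mathrm{col}}$ inside it. The partial verifier on $D'$ makes this copy generable. The one on $D$ gives the same replies for all its languages and so does not. An almost disjoint family of sets $D$ therefore gives continuum many pairwise incomparable judges, all covered by Theorem 3.1.

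**Property (J2) cannot be dropped.** Permit every index on a valid batch. On an invalid batch, reply with the least $i$ such that $C_i\subseteq A$, or $0$ if there is none. This rule has no alarms. Now submit the least unseen string whenever it changes, and output $C_s\setminus S_n$, where $s$ is the reply to the latest such submission. If $K\ne\mathcal X$, there is a last submission, and it is invalid. If $K=\mathcal X$, no round is a mistake. So this rule makes $\mathcal L_{\mathrm{col}}$ generable.

## 4. Conclusion

For deterministic generators that answer for what they submit, the power of a judge is determined by its alarms. Rankings raise none, and uncalibrated rewards are equally powerless. A pattern judge that detects even one pattern is as powerful as a verifier.

These results concern what is eventually achievable and do not bound the number of mistakes. We leave open how much preferences can speed up convergence, what replaces Theorem 3.1 for randomized generators, and how the intermediate classes of Theorem 3.4 are ordered.

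# A. Proofs

## A.1. The Simulation Lemma

Fix a goal and a generator $\mathcal G$. A *transcript* is a finite sequence $(x_1,s_1,\dots,x_n,s_n)$ of examples and replies. A *position* is a transcript followed by one more example. At a position $h$, let $S(h)$ be the set of examples, and let $o(h)$ and $B(h)$ be the output and batch of $\mathcal G$. We extend $\mathcal G$ arbitrarily to positions where it is undefined. Write $\preceq$ for the prefix order. Fix enumerations of $\Sigma$ and of the countable set of pairs $(h,d)$ with $d\in\mathbb N$.

Suppose a nonempty set $A\subseteq\mathcal X$ comes with a set of replies $R_A(h)$ for each position $h$. A transcript, position, or infinite run is *$A$-legal* if its examples lie in $A$ and each reply lies in $R_A(g)$, where $g$ is the position preceding that reply.

**The procedure $\mathrm{Sim}(A)$.** List $A$ as $a_1<a_2<\cdots$, and let $\tau_0$ be empty. Perform the following stage for $j=1,\dots,|A|$, continuing forever if $A$ is infinite.

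1. Set $p_j=(\tau_{j-1},a_j)$.
2. Call a pair $(h,d)$ a *candidate* if:
   - (a) $h$ is an $A$-legal position and $p_j\preceq h$;
   - (b) $B(g)\subseteq A$ for every position $g$ with $p_j\preceq g\prec h$;
   - (c) either $B(h)\not\subseteq A$, or $o(h)$ is wrong for $(L,S(h))$ for every language $L$ with $L\cap[d]=A\cap[d]$.

   Let $h_j$ be the position of the first candidate, or $p_j$ if there is no candidate.
3. Set $\tau_j=(h_j,\min R_A(h_j))$.

**Lemma A.1** (Simulation). *Let $K$ be a language. Suppose $R_A$ is given for $A=K$ and for every nonempty finite $A\subseteq K$, and that the following hold.*

- **(R1)** *$R_A(h)\neq\emptyset$ whenever $h$ is $A$-legal.*
- **(R2)** *$\mathcal G$ makes finitely many mistakes on every $K$-legal run whose examples enumerate $K$.*
- **(R3)** *For each $h$ and $s$, we have $s\in R_S(h)\iff s\in R_K(h)$ for all large $S\subseteq K$.*
- **(R4)** *If $S\subseteq K$ is finite, $h$ is both $S$-legal and $K$-legal, and $B(h)\subseteq K$, then $R_S(h)\subseteq R_K(h)$.*

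*Then there are a finite nonempty $T_K\subseteq K$ and a finite set $E_K$ of batches with the following property. For every finite $S$ with $T_K\subseteq S\subseteq K$, each batch $B(h_j)$ in $\mathrm{Sim}(S)$ is contained in $K$ or belongs to $E_K$, and $o(h_{|S|})$ is right for $(K,S)$.*

*Proof.* By (R1) and induction, the procedure is well defined and builds only $A$-legal sequences.

**Step 1 (A position after which no mistake is possible).** $\mathrm{Sim}(K)$ builds a $K$-legal run whose examples enumerate $K$. By (c), each stage that has a candidate ends in a mistake. By (R2), some stage has no candidate. Let $m+1$ be the first such stage, and put
$$p=p_{m+1},\qquad E_K=\{B(h_1),\dots,B(h_m)\}.$$

No $K$-legal position $h\succeq p$ is a mistake. Otherwise, take a shortest one. It satisfies (a), it satisfies (b) by minimality, and it satisfies (c) for some $d$ by Definition 1. This would give a candidate at stage $m+1$.

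**Step 2 (Large samples reach this position).** For all large $S\subseteq K$, the first $m+1$ elements of $S$ and $K$ coincide. We show by induction that the first $m$ stages of $\mathrm{Sim}(S)$ and $\mathrm{Sim}(K)$ also coincide for all large $S$.

Suppose both reach the same $p_j$, where $j\le m$. Whether a fixed pair $(h,d)$ is a candidate depends on finitely many statements of the forms $x\in A$ and $s\in R_A(g)$. By (R3), the answer is the same for $S$ and $K$ when $S$ is large. Apply this to the first candidate for $K$ and the finitely many pairs before it. Both procedures then choose the same $h_j$. Applying (R3) to $\min R_K(h_j)$ and the finitely many replies before it shows that they choose the same $\tau_j$.

Choose a finite $T_K\subseteq K$ that meets these finitely many requirements and contains the first $m+1$ elements of $K$. Whenever $T_K\subseteq S\subseteq K$, the procedure $\mathrm{Sim}(S)$ reaches $p$ at stage $m+1$.

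**Step 3 (The rest of the simulation is legal).** We claim that each position $g$ with $p\preceq g\preceq h_{|S|}$ is $K$-legal. This holds for $p$. Suppose it holds for some $g\prec h_{|S|}$. Step 1 gives $B(g)\subseteq K$. Since $g$ is also $S$-legal, (R4) puts the next reply in $R_K(g)$. The next example lies in $S\subseteq K$, so the next position is $K$-legal.

By Step 1, none of these positions is a mistake. Hence $B(h_j)\subseteq K$ for $j>m$, while $B(h_j)\in E_K$ for $j\le m$. Finally, $S(h_{|S|})=S$, because stage $j$ inserts $a_j$. Thus $o(h_{|S|})$ is right for $(K,S)$. $\square$

## A.2. Proof of Theorem 3.1 (Characterization for Every Judge)

**Part 1 (A successful generator gives a witness system).** Let $\mathcal G$ achieve the goal, and fix $K\in\mathcal L$. Writing $B=B(h)$, define
$$
R_A(h)=\begin{cases}
J(A,B)&\text{if }B\in\mathrm{Al}(K),\\
J(A,B)\cap J^+(B)&\text{if }B\notin\mathrm{Al}(K)\text{ and }B\notin\mathrm{Al}(A),\\
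J^+(B)&\text{if }B\notin\mathrm{Al}(K)\text{ and }B\in\mathrm{Al}(A).
\end{cases}
$$
Each set is nonempty in its case, giving (R1). For $A=K$ the third case never occurs, so $R_K(h)\subseteq J(K,B)$, giving (R2). Property (J2) gives (R3). If $B\subseteq K$, then (J1) gives $B\notin\mathrm{Al}(K)$ and $R_S(h)\subseteq J^+(B)=R_K(h)$, which is (R4). Let $(T_K,E_K)$ be given by Lemma A.1.

Now let $\mathcal F$ be a nonempty family of languages active at $S$. Run $\mathrm{Sim}(S)$ once for each $K\in\mathcal F$, using the reply sets defined from $K$.

Given $p_j$, the choice of $h_j$ does not depend on $K$. Indeed, by (b), each new reply in a candidate follows a position $g$ with $B(g)\subseteq S$, and there $R_S(g)=J^+(B(g))$ for every $K\in\mathcal F$. The choice of $\tau_j$ depends on $K$ only through whether $B(h_j)\in\mathrm{Al}(K)$.

If the members of $\mathcal F$ ever disagree on this bit, consider the first stage $j$ where they do. All the runs have the same $h_j$. By Lemma A.1, $B(h_j)$ is affordable for every member, so it splits $\mathcal F$. If they never disagree, all the runs end at the same position, whose output is right for every member. Thus the assignment is a witness system.

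**Part 2 (A witness system gives a successful generator).** Number the nonempty batches $1,2,\dots$. We may remove the empty batch from every $E_K$. Enlarging $T_K$ within $K$ only shrinks the set of languages active at each $S$, so we may also assume that every batch in $E_K$ has number at most $|T_K|$.

In round $n$, call a batch *flagged* if it was submitted earlier, its reply was not benign, and it belongs to $\mathrm{Al}(S_n)$. Let $\mathcal F_0$ be the family of all languages active at $S_n$. If it is empty, produce any output and submit the empty batch. Otherwise, as long as some batch splits $\mathcal F_i$, let $D_i$ be the first such batch and set
$$
\mathcal F_{i+1}=\{L\in\mathcal F_i:\ D_i\in\mathrm{Al}(L)\iff D_i\text{ is flagged}\}.
$$

Each $\mathcal F_{i+1}$ is nonempty. Its members agree on whether $D_i$ is an alarm, so the batches $D_i$ are distinct. Moreover, $D_i$ is an affordable alarm for some active $L$. It therefore lies in $E_L$ and has number at most $|T_L|\le|S_n|$. So the process ends at a nonempty family that no batch splits.

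The generator produces an output that is right at $S_n$ for all members of this last family. It submits the lowest-numbered $D_i$ that it has never submitted, or the empty batch if there is none.

Fix a target $K$ and a permitted run, and let $M=|T_K|$. For all sufficiently large $n$:

1. $K$ is active at $S_n$;
2. $\mathrm{Al}(S_n)$ and $\mathrm{Al}(K)$ agree on the first $M$ batches, by (J2);
3. none of the first $M$ batches is submitted in round $n$, since each is submitted at most once.

In such a round, we show by induction that $K\in\mathcal F_i$ for every $i$. Item 1 gives $K\in\mathcal F_0$. If $K\in\mathcal F_i$ and $D_i$ is defined, then $D_i$ is affordable for $K$, leaving two cases.

- If $D_i\subseteq K$, then by (J1) it is neither an alarm for $K$ nor flagged.
- If $D_i\in E_K$, then it was submitted earlier, since otherwise the submission in round $n$ would violate item 3. If it is an alarm for $K$, its reply was not benign, and item 2 shows that it is flagged. If it is not an alarm for $K$, item 2 shows that it is not flagged.

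In both cases $K\in\mathcal F_{i+1}$. Hence the output is right for $(K,S_n)$. A nonempty batch submitted in this round is affordable for $K$ and has number greater than $M$, so it is contained in $K$. The round is therefore not a mistake. The generator uses a reply only to record whether it was benign. $\square$

## A.3. Proof of Corollary 3.2 (Generation)

Taking the least element of each output shows that (2) implies (1).

Assume (1), and take a witness system for element-based generation. Let $\mathcal F$ be nonempty with finite intersection $I$, and suppose $T_K\subseteq L$ for all $K,L\in\mathcal F$. As in Li et al. (2026a), use $I$ itself as the sample. Every member of $\mathcal F$ is active at $I$, but no string lies in $K\setminus I$ for all $K\in\mathcal F$. So some batch splits $\mathcal F$, proving (3).

Assume (3), and let $\mathcal F$ be a nonempty family of languages active at $S$ that no batch splits. Then $T_K\subseteq S\subseteq L$ for all $K,L\in\mathcal F$, so $\bigcap\mathcal F$ is infinite. The set $(\bigcap\mathcal F)\setminus S$ is right for every member. Theorem 3.1 gives (2).

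Finally, there are countably many positions. As Hanneke et al. (2026) observe, the outputs of a successful set-based generator therefore form a countable inner-cover. This argument also applies in the query model. $\square$

## A.4. Proof of Theorem 3.3 (All or Nothing)

We use the cover search of Hanneke et al. (2026), which for exact breadth is a form of Gold's (1967) identification by enumeration. A *test* takes finitely many rounds and declares a chosen string valid or invalid.

**Lemma A.2** (Search). *Suppose only finitely many tests give the wrong answer. Then a generator can eventually produce only right outputs and test only valid strings, both for set-based generation on a collection with a countable inner-cover and for exact breadth on a countable collection.*

*Proof.* List the sets of the cover, or the languages of the collection, so that each occurs infinitely often. While at a set $C$, output $C\setminus S_n$ and test the elements of $C$ in an order that visits each infinitely often. Move to the next set when a test says "invalid." For exact breadth, also move on after a test if $S_n\not\subseteq C$.

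Call $C$ good if $C\subseteq K$ in the first setting, or $C=K$ in the second. After the last wrong test, every bad set is left in finite time and no good set is left. Good sets occur infinitely often in the list, so the search settles on one. $\square$

**Building a test.** Suppose $v\le w$ and $\Phi(v)\cap\Phi(w)=\emptyset$. To test $y$, let $u$ be the least unseen string, and submit the batch whose $i$th entry is
$$
\begin{cases}
x_1&\text{if }v_i=1,\\
y&\text{if }v_i=0\text{ and }w_i=1,\\
u&\text{if }w_i=0.
\end{cases}\tag{1}
$$
Declare $y$ valid if the reply lies in $\Phi(w)$. Suppose that $w=\mathbf 1$ or $u\notin K$. Then the pattern is $w$ when $y\in K$ and $v$ otherwise, so the test is correct. If $w=\mathbf 1$ and $y\in K$, the whole batch is valid.

*Proof of Theorem 3.3.* If $\Phi$ does not detect, it has no alarms. Its witness systems are then those of the silent judge, and Theorem 3.1 gives the first claim.

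If $\Phi$ detects, use test (1) with $w=\mathbf 1$. Lemma A.2 gives both sufficiency statements, and the batches are eventually valid. A countable inner-cover is necessary for generation by Corollary 3.2. For exact breadth, each target equals $o(h)\cup S(h)$ at some position $h$, so there are countably many targets. $\square$

## A.5. Proof of Theorem 3.4 (Query Feedback)

We always have $\mathsf{Gen}\subseteq\mathsf Q(\Phi)\subseteq\mathsf{Cov}$, by Corollary 3.2 and its proof. If $\Phi$ is mute, a generator without feedback can supply the common replies itself, so $\mathsf Q(\Phi)=\mathsf{Gen}$.

If $\Phi$ separates, run the search of Lemma A.2 with test (1). When $K\ne\mathcal X$, the string $u$ eventually equals $\min(\mathcal X\setminus K)$, so only finitely many tests are wrong. When $K=\mathcal X$, every output $C\setminus S_n$ is right. Thus $\mathsf Q(\Phi)=\mathsf{Cov}$.

It remains to prove the two strict inclusions.

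**Part 1 (If $\Phi$ does not separate, then $\mathcal L_{\mathrm{col}}\notin\mathsf Q(\Phi)$).** The sets $C_0,C_1,\dots$ are an inner-cover of $\mathcal L_{\mathrm{col}}$. Suppose $\mathcal G$ succeeds on this collection. We maintain a finite transcript and a finite set $D$, disjoint from $C_0$, such that the transcript is permitted for $H=\mathcal X\setminus D$. Both start empty.

In each phase, let $Q$ be the finite set of strings that have occurred as examples or in batches. Put
$$L=H\setminus(C_0\setminus Q).$$
Since $D$ is finite, $L$ contains some $C_i$ with $i\ge1$. It agrees with $H$ on $Q$, so the transcript is also permitted for $L$.

Continue with an enumeration of $L$, giving replies permitted for both $L$ and $H$. Such replies exist because $L\subseteq H$ and $\Phi$ does not separate. Eventually $\mathcal G$ outputs an infinite $W\subseteq L$. Complete that round.

Since $W\cap C_0$ is finite, some $d\in W\setminus C_0$ has not occurred as an example or in a batch. Add $d$ to $D$. The transcript remains permitted for the new $H$. End the phase by revealing the least unrevealed element of $H$ and giving any reply permitted for $H$.

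Let $K$ be the set of strings never added to $D$. It contains $C_0$, so $K\in\mathcal L_{\mathrm{col}}$. Strings are removed only before they occur, so the whole run is permitted for $K$. The last round of each phase ensures that all of $K$ is enumerated. Every phase contains a wrong output, a contradiction.

Taking $\Phi$ to be silent shows that $\mathcal L_{\mathrm{col}}\notin\mathsf{Gen}$.

**Part 2 (If $\Phi$ is not mute, then $\mathsf Q(\Phi)\ne\mathsf{Gen}$).** Choose $k$ such that no reply is common to all patterns of length $k$. Partition $\mathcal X$ into infinite levels $Y_1,Y_2,\dots$. Partition each $Y_n$ into the $k$ distinct entries of a batch $Z_n$ and infinite sets $C_{n,s}$, one for each $s\in\Sigma$.

Call $A$ *sound at level $n$* if $C_{n,s}\subseteq A$ for every $s\in\Phi(v)$, where $v$ is the pattern of $Z_n$ under $A$. Let $\mathcal L_\Phi$ consist of the sets that are sound at all but finitely many levels. These sets are infinite.

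A query generator submits $Z_n$ in round $n$ and outputs $C_{n,s_n}\setminus S_{n+1}$ in round $n+1$. Hence $\mathcal L_\Phi\in\mathsf Q(\Phi)$.

Suppose an element-based generator succeeds on $\mathcal L_\Phi$ without feedback. We maintain an integer $m$, a set $P\subseteq Y_1\cup\dots\cup Y_m$ that is sound at levels $1,\dots,m$, and a finite sequence of examples from $P$. Initially $m=0$ and the rest is empty.

In each phase, let $S$ be the set of examples so far, and continue with an enumeration of
$$L=S\cup\bigcup_{n>m}\ \bigcup_{s\in\Sigma}C_{n,s}\in\mathcal L_\Phi .$$
Eventually the generator outputs an unrevealed $d\in L$, say $d\in C_{n,s}$ with $n>m$. Choose $v\in\{0,1\}^k$ with $s\notin\Phi(v)$, and choose $m'\ge n$ at least as large as the level of every revealed string.

Add to $P$ all sets $C_{i,s'}\setminus\{d\}$ with $m<i\le m'$ and $s'\in\Sigma$, together with the entries of $Z_n$ at which $v$ equals one. Now $P$ contains every example and is sound at levels $1,\dots,m'$. Replace $m$ by $m'$, which excludes $d$ permanently. End the phase by revealing the least unrevealed element of $P$.

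The union of the sets $P$ is sound at every level and is enumerated by the examples. The generator errs on it in every phase, a contradiction. $\square$

## A.6. Proof of Theorem 3.5 (Reward Models)

A generator can ignore feedback, so only one direction needs proof. Let $\mathcal G$ succeed with reward feedback. We apply Lemma A.1 with $\Sigma$ equal to the set of finite tuples of rationals in $(0,1)$.

Call a transcript *$A$-tidy* if its replies define an injective scoring of the submitted strings in which every submitted $y\notin A$ scores below

- every submitted string in $A$, and
- every string first submitted in a later round than the first submission of $y$.

Let $R_A(h)$ be the set of replies $s$ such that $(h,s)$ is $A$-tidy. Fix $K\in\mathcal L$. At a given position, call a string *old* if it was submitted in an earlier round, and call the other entries of the batch *new*.

**(R1).** Let $h$ be $A$-legal. Let $\ell$ be the largest score of an old string outside $A$, or $0$ if there is none. Let $u$ be the smallest score of an old string in $A$, or $1$ if there is none. Then $\ell<u$, and no old score lies in $(\ell,u)$. Keep the old scores and give the new strings distinct rational scores in $(\ell,u)$, placing those outside $A$ lowest. The result is $A$-tidy.

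**(R2).** An infinite $K$-legal run scores its submitted strings injectively, with every valid one above every invalid one. Give each string $x$ that is never submitted the score $1+x$ if $x\in K$, and $-x$ otherwise. This is a reward model for $K$ that produces the run. So $\mathcal G$ makes finitely many mistakes whenever the examples enumerate $K$.

**(R3).** Whether a fixed transcript is $A$-tidy depends only on which of its finitely many submitted strings lie in $A$.

**(R4).** Suppose $h$ is $K$-legal, $B(h)\subseteq K$, and $(h,s)$ is $S$-tidy, where $S\subseteq K$. Any submitted $y\notin K$ is old. Its required comparisons with old strings hold because $h$ is $K$-legal. It scores below every new string because $y\notin S$ and $(h,s)$ is $S$-tidy. Thus $(h,s)$ is $K$-tidy.

The sets $R_S(h)$ do not depend on $K$. A generator without feedback can therefore run $\mathrm{Sim}(S_n)$ in round $n$ and produce its final output. By Lemma A.1, this output is right once $T_K\subseteq S_n$. $\square$

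## A.7. Proof of Theorem 3.6 (Breadth with Noisy Judges)

**Part 1 (Sufficiency).** Suppose $\Phi(v)$ and $\Phi(w)$ are disjoint, with $w=\mathbf 1$ in the mistake model or $v\le w$ in the query model. By compactness and convexity, there are a function $f$ on replies and $\delta>0$ such that the mean of $f$ is at least $\delta$ under every distribution in $\Phi(w)$ and at most $-\delta$ under every distribution in $\Phi(v)$.

For the $j$th test, submit the same batch (1) for $j$ rounds. Declare $y$ valid if the sum of $f$ over the replies is positive. By the Azuma–Hoeffding inequality, a test begun with $w=\mathbf 1$ or $u\notin K$ errs with conditional probability at most $e^{-cj}$, for a constant $c>0$. In the query model $K\neq\mathcal X$, so $u\notin K$ in all but finitely many tests. By Borel–Cantelli, almost surely only finitely many tests err. Lemma A.2 gives exact breadth.

If instead $\mathcal L=\{L_1,L_2,\dots\}$ has tell-tales $T_1,T_2,\dots$, no feedback is needed. Output $L_i\setminus S_n$ for the least $i$ with $T_i\subseteq S_n\subseteq L_i$, if there is one. The index of $K$ eventually qualifies. An earlier language that does not contain $K$ eventually fails. An earlier $L_i\supsetneq K$ never qualifies, because $T_i\not\subseteq K$.

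**Part 2 (Necessity).** Assume that $\Phi$ does not detect in the mistake model, or does not separate in the query model. Suppose that $\mathcal G$ achieves exact breadth almost surely and that some $K\in\mathcal L$ has no tell-tale. We construct an adversary for $K$ in phases. For each round, it fixes an example and a map from batches to permitted distributions.

At the start of phase $j$, suppose rounds $1,\dots,n$ are fixed. Choose a finite set $Q$ that contains their examples and, with probability at least $1-2^{-j}$, every string submitted in them. Choose $L\in\mathcal L$ with
$$K\cap Q\subseteq L\subsetneq K.$$
Then $K$ and $L$ agree on $Q$.

Define two adversaries $\mathcal A_K$ and $\mathcal A_L$. Both present the fixed examples followed by an enumeration of $L$. In the first $n$ rounds, $\mathcal A_K$ uses the fixed maps, and $\mathcal A_L$ copies them on batches contained in $Q$. In later rounds, they use a common distribution on every batch for which one is permitted under both $K$ and $L$. All remaining choices are arbitrary distributions permitted for the respective language.

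In the query model, a common distribution exists for every batch, because its pattern under $L$ is at most its pattern under $K$. In the mistake model, one exists for every batch contained in $K$, because its pattern under $K$ is $\mathbf 1$.

Since $\mathcal G$ succeeds against $\mathcal A_L$, there is $n'>n$ such that its output in round $n'$ is $L\setminus S_{n'}$ with probability at least $1-2^{-j}$. This output is wrong for $K$, since $S_{n'}\subseteq L\subsetneq K$.

Couple the two runs by using the same seed and the same replies for as long as the reply distributions agree. With probability at least $1-2^{1-j}$, the first $n$ batches lie in $Q$ and the run against $\mathcal A_L$ outputs $L\setminus S_{n'}$ in round $n'$. On this event, one of two things happens:

- the run against $\mathcal A_K$ produces the same wrong output; or
- the reply distributions first differ in a round strictly between $n$ and $n'$. This is possible only in the mistake model, and only on a batch not contained in $K$.

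Either way, the run against $\mathcal A_K$ has a mistake for $K$ in rounds $n+1,\dots,n'$. Fix the first $n'$ rounds of $\mathcal A_K$. End the phase with a round that reveals the $j$th element of $K$ and uses any map permitted for $K$.

The resulting adversary enumerates $K$ and uses only permitted distributions. By Borel–Cantelli, almost surely all but finitely many phases contain a mistake. This contradicts the success of $\mathcal G$. $\square$
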